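# The Query Complexity of the Fitzpatrick Gap Problem for Cocoercive Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** Borwein and Dutta attached to a maximal monotone inclusion a convex gap function derived from the Fitzpatrick function, and showed that a point with small gap lies near an approximate solution. We determine how hard it is to find such a point from exact queries to the operator. We consider $1/L$-cocoercive operators on $\mathbb R^n$ with a zero of norm at most $R$, for which the gap at the origin is at most $LR^2/4$. For $n\ge3$, no fixed number of queries improves this guarantee at all, even with randomization, resolvents of arbitrary step and coercive operators. For $n\le2$, by contrast, $\Theta(\log(LR^2/\varepsilon))$ evaluations are necessary and sufficient for a deterministic method to reach a gap $\varepsilon\le LR^2/5$. If the gap is tested only on a ball of radius $D\ge2R$, then for all $n\ge3$ and $\varepsilon\le LR^2/5$ the deterministic evaluation complexity is $\Theta(n\log(1+LRD/(n\varepsilon)))$, with absolute constants.

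**Keywords** Maximal monotone operator · Fitzpatrick function · gap function · cocoercivity · enlargement · oracle complexity

**Mathematics Subject Classification** 47H05 · 90C33 · 90C60

## 1 Introduction

This article concerns the gap problem of Borwein and Dutta [1]. Given a maximal monotone operator $T$ with Fitzpatrick function $F_T$ [2], the convex function $G_T=F_T(\cdot,0)$ is nonnegative and vanishes exactly at the zeros of $T$. The gap problem asks for a point at which $G_T$ is small. It is shown in [1] that $G_T$ is finite when $T$ is everywhere defined and coercive, and that an approximate solution of the gap problem lies near an approximate solution of the inclusion. This suggests solving the inclusion by minimizing $G_T$. We ask how far this can be done by a method which has access to $T$.

We work with cocoercive operators, a class for which $G_T$ is always finite and approximate solutions of the inclusion are easy to find. The answer depends on the dimension. From dimension three on, any fixed number of queries leaves the worst-case gap exactly where it was before the first query (Theorem 4.1). On the line and in the plane, logarithmically many exact evaluations suffice (Theorem 5.2).

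The algorithmic literature usually relaxes the gap problem. Nesterov [3] tests the gap only on a ball, while Monteiro and Svaiter [4] allow a small nonzero vector in an enlargement of $T$. Borwein and Dutta asked how the latter notion fits their framework. For $n\ge3$, and for tolerances below fixed fractions of the trivial ones, we find the deterministic evaluation complexity of both relaxations up to absolute constants (Theorem 5.1 and Corollary 5.1). It tends to infinity as the relaxation is removed.

Let us describe the closest earlier work. On a bounded domain the gap can be made small by the prox-method [5] or by cutting planes with accuracy certificates [6]. Lower bounds such as those in [7, 8] use affine operators in a dimension which exceeds the number of queries. Affine operators cannot give our results, since $n+1$ evaluations identify them. For the residual $\|Tx\|$, Halpern's iteration is optimal in high dimension [9, 10], and cutting planes converge linearly in fixed dimension [11]. Our bounds cover the transition between these regimes.

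Closest in spirit is the fact that approximating a fixed point of a nonexpansive map *in distance* has infinite worst-case complexity from dimension two on; see Sikorski [12]. For cocoercive operators a small distance implies a small gap, so a lower bound for the gap is the stronger statement. Our planar method shows that the two problems really differ.

The paper proceeds as follows. Section 2 fixes the problem and the model of computation. Section 3 constructs the hard operators, and Section 4 derives the lower bounds. Section 5 gives matching upper bounds and treats the plane. Section 6 contains two examples on the role of the hypotheses. Four known results which we use are stated in the Appendix.

## 2 Gap Problems and Methods

### 2.1 The Operators

Norms are Euclidean, and $B_r$ is the closed ball of radius $r$ about the origin. Let $\mathcal C_n(L,R)$ be the set of maps $T:\mathbb R^n\to\mathbb R^n$ which have a zero in $B_R$ and are $1/L$-*cocoercive*, that is,
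$$\langle Tx-Ty,x-y\rangle\ge L^{-1}\|Tx-Ty\|^2\qquad\forall x,y\in\mathbb R^n .$$
Such maps are maximal monotone. For $L=1$ they are called *firmly nonexpansive*. The *gap function* and the *restricted gap function* are
$$G_T(x):=\sup_{y\in\mathbb R^n}\langle Ty,x-y\rangle,\qquad G_{T,D}(x):=\sup_{y\in B_D}\langle Ty,x-y\rangle .$$
We write $G_{T,\infty}:=G_T$. If $Tz=0$, then $\langle Ty,x-y\rangle\le\langle Ty,x-z\rangle-\|Ty\|^2/L$, whence
$$0\le G_T(x)\le \tfrac L4\|x-z\|^2. \tag{1}$$
In particular $G_T(0)\le LR^2/4$. Following [1], we call $T$ *coercive* if $\liminf_{\|y\|\to\infty}\langle Ty,y-x\rangle/\|y\|^2>0$ for every $x$.

### 2.2 The Methods

A *query* is a pair $(x,\lambda)$ with $x\in\mathbb R^n$ and $\lambda\ge0$. Its answer is the unique pair $(q,Tq)$ with $q+\lambda Tq=x$. Thus a query computes a resolvent when $\lambda>0$. When $\lambda=0$ we call it an *evaluation*.

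A method knows $n,L,R$, makes queries adaptively, and outputs a point $\hat x$. Answers are exact, query points may be arbitrarily far away, and all other computation is free. A randomized method may also use a random seed, and its rules are assumed measurable.

We let $\mathcal N_n(\varepsilon,D)$ be the least $N$ for which some deterministic method with at most $N$ evaluations guarantees $G_{T,D}(\hat x)\le\varepsilon$ on $\mathcal C_n(L,R)$.

Replacing $T$ by $x\mapsto T(Rx)/(LR)$, we take $L=R=1$ in all proofs. Lower bounds pass to higher dimensions, because $T\oplus0$ has the same gap functions as $T$ and queries to it are simulated by queries to $T$. Finally, testing the operators $x\mapsto x\mp e_1$ at $y=\pm e_1/2$ gives the values $\frac14\mp\frac12\hat x_1$. Hence
$$\mathcal N_n(\varepsilon,D)\ge1\qquad\text{for }\varepsilon<\tfrac14,\ D\ge1. \tag{2}$$

## 3 Operators Which Hide Their Gap

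### 3.1 Hiding a Coordinate

We first build two operators which agree on a large set, but whose gap functions cannot both be small at any point. For $r>0$, let $\pi$ be the projection of $\mathbb R$ onto $[-r,r]$ and put $\varphi(\xi):=\xi-\pi(\xi)$.

**Proposition 3.1** *Let $A:\mathbb R^d\to\mathbb R^d$ be firmly nonexpansive with $Az'=0$. Let $y'\in\mathbb R^d$ and $0<t<r$, and set*
$$V:=\{w:\ \langle Aw,w-y'\rangle-\|Aw\|^2\ge2rt\}.$$
*There are firmly nonexpansive maps $T_+,T_-$ on $\mathbb R\times\mathbb R^d$ such that $T_\pm(\pm r,z')=0$, both agree with $\varphi\oplus A$ on $\mathbb R\times V$, and*
$$G_{T_+,D}(x)+G_{T_-,D}(x)\ge2t(r-t)$$
*for every $x$ and every $D\ge(r^2+\|y'\|^2)^{1/2}$.*

**Proof:** Prescribe $T_\pm=\varphi\oplus A$ on $\mathbb R\times V$, together with the two values
$$T_\pm(\pm r,z')=0,\qquad T_\pm(y_\pm)=(\mp t,0),\quad\text{where }y_\pm:=(\pm(r-t),y').$$
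By Theorem A.1 it suffices to check that any two prescribed pairs $(x,v)$, $(\tilde x,\tilde v)$ satisfy
$$\langle v-\tilde v,(x-v)-(\tilde x-\tilde v)\rangle\ge0 .$$
This also shows that the prescription is consistent.

The inequality holds within $\mathbb R\times V$, since $\varphi\oplus A$ is firmly nonexpansive. This map vanishes at $(\pm r,z')$, so the inequality also holds between that point and $\mathbb R\times V$. For the two added points the inner product is $\langle(\mp t,0),(0,y'-z')\rangle=0$. For $(\xi,w)\in\mathbb R\times V$ and $y_\pm$ it equals
$$(\varphi(\xi)\pm t)(\pi(\xi)\mp r)+\langle Aw,w-Aw-y'\rangle .$$
Here $\varphi(\xi)(\pi(\xi)\mp r)\ge0$ and $|\pi(\xi)\mp r|\le2r$. So the first term is at least $-2rt$, while the second is at least $2rt$.

Finally, for $x=(\xi,w)$ we have $\langle T_\pm y_\pm,x-y_\pm\rangle=t(r-t)\mp t\xi$. Adding these two identities completes the proof. □

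It remains to find operators $A$ for which no method can leave $V$.

### 3.2 Running Maxima

Classical lower bounds for nonsmooth optimization rest on the fact that a maximum of affine functions reveals nothing about its inactive pieces [13]. We need a firmly nonexpansive map with a similar property, and we obtain one from the discrete Skorokhod reflection.

Let $\ell_1,\dots,\ell_J$ be an ordered list of affine functions on $\mathbb R^d$ such that
$$\sum_j\langle\nabla\ell_j,h\rangle^2\le\tfrac12\|h\|^2\qquad\forall h\in\mathbb R^d. \tag{3}$$
Define
$$M_0:=0,\quad M_j:=\max\{M_{j-1},\ell_j\},\quad p_j:=M_j-M_{j-1},\quad Aw:=\sum_jp_j(w)\nabla\ell_j. \tag{4}$$
If $\ell_i(w)\le M_j(w)$ for all $i>j$, then $Aw$ is determined by $\ell_1,\dots,\ell_j$.

**Proposition 3.2** *Under (3), the map $A$ is firmly nonexpansive. If $\ell_j(y)\le-b\le0$ for all $j$, then $Ay=0$ and*
$$\langle Aw,w-y\rangle-\|Aw\|^2\ge b\,M_J(w)\qquad\forall w .$$

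**Proof:** By transposition, (3) gives $\|\sum_j\alpha_j\nabla\ell_j\|^2\le\frac12\sum_j\alpha_j^2$. The functions $p_j$ and $M_j-\ell_j$ are nonnegative and have product zero. Writing $\Delta$ for the difference of values at two points, we deduce $\Delta p_j\,\Delta(M_j-\ell_j)\le0$. Since $\Delta M_j=\sum_{i\le j}\Delta p_i$,
$$\langle\Delta A,\Delta w\rangle=\sum_j\Delta p_j\,\Delta\ell_j\ge\sum_j\Delta p_j\,\Delta M_j=\tfrac12\sum_j(\Delta p_j)^2+\tfrac12(\Delta M_J)^2\ge\|\Delta A\|^2 .$$
For the second assertion, all $M_j(y)$ vanish, so $Ay=0$. Moreover,
$$\langle Aw,w-y\rangle=\sum_jp_j(w)\big(M_j(w)-\ell_j(y)\big)\ge\sum_jp_j(w)^2+bM_J(w),$$
and the last sum of squares is at least $\|Aw\|^2$. □

### 3.3 A Hidden Cone

We now choose the list so that the zeros of $A$ fill a thin truncated cone of unknown direction. Fix integers $m\ge1$ and $K\ge0$, a number $s_0>0$, sign vectors $\sigma^1,\dots,\sigma^K\in\{-1,1\}^m$, and weights with
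$$\omega_0=\tfrac14,\qquad0<\omega_{k+1}\le\omega_k/4 .$$
Put $\delta_k:=4^{-k}$ and $c^k:=\sum_{l=1}^k\delta_l\sigma^l$, with $c^0=0$. Then
$$|c_i^l-c_i^k|\le(\delta_k-\delta_l)/3\qquad(k\le l). \tag{5}$$
Write $w=(s,u)\in\mathbb R\times\mathbb R^m$ and $\bar s:=s/\sqrt m$.

The list begins with $\omega_0(s_0-s)$ and continues with *levels* $k=0,\dots,K$. Level $k$ consists of the $m$ pairs
$$\omega_k\big(\pm(u_i-\bar sc_i^k)-\bar s\delta_k/3\big),\qquad i=1,\dots,m,$$
in an arbitrary order of the indices $i$. The larger member of a pair is $\omega_kf_{k,i}$, where
$$f_{k,i}(w):=|u_i-\bar sc^k_i|-\bar s\delta_k/3 .$$
Let $f_k:=\max_if_{k,i}$. We say that $w$ is *excluded at level $k$* if $f_k(w)\ge\bar s\delta_k/3$.

Let $A$ be the map (4) for this list, and $A_k$ the map for the list cut off after level $k$. Finally, set
$$g(s):=(s,\bar sc^K),\qquad\theta:=\frac{\omega_K\delta_K}{3\sqrt m}.$$
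By (5), $\|g(s)\|^2\le10s^2/9$.

**Proposition 3.3** *The following hold.*

*i) $A$ is firmly nonexpansive and $Ag(s_0)=0$.*

*ii) If $w$ is excluded at level $k$, then no function of a later level exceeds $\omega_kf_k(w)$ at $w$. In particular $Aw=A_kw$.*

*iii) If $w$ is excluded at some level and $S\ge2s_0$, then*
$$\langle Aw,w-g(S)\rangle-\|Aw\|^2\ge\theta^2s_0S/4 .$$

*iv) $\|Aw-A_kw\|\le\omega_{k+1}\|w\|$ for all $w$ and all $k<K$.*

**Proof:** i) For $h=(s,u)$, level $k$ contributes
$$2\omega_k^2\sum_i\big[(u_i-\bar sc_i^k)^2+\bar s^2\delta_k^2/9\big]\le4\omega_k^2\|h\|^2$$
to the sum in (3). The total is at most $\omega_0^2(1+64/15)\|h\|^2\le\frac12\|h\|^2$. By (5), every function in every level is at most $-\theta s$ at $g(s)$ when $s>0$. Now apply Proposition 3.2.

ii) Let $l>k$. If $s\ge0$, then (5) gives $f_{l,i}\le f_{k,i}+2\bar s\delta_k/3\le3f_k$ at $w$. If $s<0$, then (5) gives $f_{l,i}\le f_{k,i}$. In both cases $f_k(w)\ge0$, and the claim follows from $\omega_l\le\omega_k/4$.

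iii) Since $\theta\le\omega_0$, every listed function is at most $-\theta S/2$ at $g(S)$. Also $M_J(w)\ge\theta s_0/2$. This follows from the first function in the list if $s\le s_0/2$, and from exclusion otherwise. Apply Proposition 3.2.

iv) The functions after level $k$ are linear, with gradients of norm at most $2\omega_{k+1}$. Their coefficients $p_j(w)$ therefore sum to at most $2\omega_{k+1}\|w\|$. Hence $\|Aw-A_kw\|\le4\omega_{k+1}^2\|w\|\le\omega_{k+1}\|w\|$. □

## 4 Lower Bounds in Dimension Three and Higher

### 4.1 The Unrestricted Gap

**Theorem 4.1 (Queries do not help)** *Let $n\ge3$ and let $N$ be any nonnegative integer. Every randomized method which makes at most $N$ queries satisfies*
$$\sup\big\{\mathbb E\,G_T(\hat x):\ T\in\mathcal C_n(L,R),\ T\text{ coercive}\big\}\ \ge\ \frac{LR^2}4 .$$
*The method which makes no query and outputs the origin attains this bound.*

**Proof:** The last assertion follows from (1) and the first. We may assume that $n=3$ and that exactly $N$ queries are made. We disregard coercivity until Step 4.

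*Step 1: nested cones.* Use Section 3.3 with $m=1$, a small $s_0$, a large $K$, and independent uniform signs $\sigma^1,\dots,\sigma^K$. The weights will be deterministic and are chosen in Step 2. The points not excluded at level $k$ form the open cone
$$U_k=\{(s,u):\ |u-sc^k|<2s\delta_k/3\}.$$
We have $U_{k+1}\subset U_k$. Given $\sigma^1,\dots,\sigma^k$, there are two candidates for $U_{k+1}$, and their closures meet only at the origin. So there is $\chi_k>0$, valid for all of the finitely many sign choices, such that no closed ball with centre $q$ and radius $\chi_k\|q\|$ meets both candidates.

Put $r:=(1-10s_0^2/9)^{1/2}$ and run the method on $\varphi\oplus A$. Resolvents of this map act separately on the two factors. Let $\tau_k$ be the index of the first query whose returned point lies in $\mathbb R\times U_k$, with $\tau_k:=N+1$ if there is none. Then $1\le\tau_0\le\dots\le\tau_K\le N+1$.

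The maps $A$ and $A_k$ agree off $U_k$. By uniqueness of resolvents, a query returns a point off $\mathbb R\times U_k$ for one of them exactly when it does so for the other, and the answers then coincide. Thus $\tau_k$, and the query made at time $\tau_k$, can be read from the run on $\varphi\oplus A_k$. They depend only on the seed and on $\sigma^1,\dots,\sigma^k$.

*Step 2: the method rarely reaches $U_K$.* Suppose $\omega_0,\dots,\omega_k$ are fixed. Choose $\Lambda_k>0$ so that the run on $\varphi\oplus A_k$ uses a step $\lambda>\Lambda_k$ with probability at most $1/K$. Then set
$$\omega_{k+1}:=\min\{\omega_k/4,\ \chi_k/\Lambda_k\}.$$

Suppose that $\tau_k\le N$ and that the query $((\xi,w),\lambda)$ at time $\tau_k$ has $\lambda\le\Lambda_k$. Put $q:=(I+\lambda A_k)^{-1}w$. Since $(I+\lambda A)^{-1}$ is nonexpansive, Proposition 3.3 iv) gives
$$\|(I+\lambda A)^{-1}w-q\|\le\lambda\|Aq-A_kq\|\le\chi_k\|q\| .$$
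The ball so described is determined by the seed and $\sigma^1,\dots,\sigma^k$. Conditionally on these, it misses $U_{k+1}$ with probability at least $1/2$, and in that case $\tau_{k+1}>\tau_k$. Hence
$$\mathbb E(\tau_{k+1}-\tau_k)\ge\tfrac12\big(\mathbb P(\tau_k\le N)-1/K\big)\ge\tfrac12\big(\mathbb P(\tau_K\le N)-1/K\big).$$
Summing over $k<K$, we obtain
$$\mathbb P(\tau_K\le N)\le(2N+1)/K. \tag{6}$$

*Step 3: hiding a coordinate.* Choose $S\ge2s_0$ with $\theta^2s_0S/4\ge r^2$. For each choice of signs, apply Proposition 3.1 with $z'=g(s_0)$, $y'=g(S)$ and $t=r/2$. The resulting maps $T_\pm$ belong to $\mathcal C_3(1,1)$. By Proposition 3.3 iii), $V$ contains the complement of $U_K$.

On the event $\tau_K>N$, the runs on $T_+$, $T_-$ and $\varphi\oplus A$ therefore coincide. Their common output satisfies $G_{T_+}(\hat x)+G_{T_-}(\hat x)\ge r^2/2$. Gaps are nonnegative, so by (6) one of these finitely many operators has
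$$\mathbb E\,G_T(\hat x)\ge\Big(1-\frac{2N+1}K\Big)\frac{r^2}4 .$$
The right-hand side tends to $1/4$ as $K\to\infty$ and $s_0\to0$.

*Step 4: coercivity.* Fix $0<\rho<1/4$. A query to $(1-\rho)T$ is simulated by one query to $T$. By Steps 1–3, there is thus $T\in\mathcal C_n(1,1)$ such that the output $\hat x$ of the given method on $(1-\rho)T$ has $\mathbb E\,G_T(\hat x)\ge\frac14-\rho$.

For $D\ge1$, let $P_D$ be the projection of $\mathbb R^n$ onto $B_D$ and put
$$T^{(D)}:=(1-\rho)T+\rho(I-P_D).$$
This map belongs to $\mathcal C_n(1,1)$. It is coercive, because monotonicity of $T$ gives $\langle T^{(D)}y,y-x\rangle\ge\rho\|y\|^2-O(\|y\|)$ for fixed $x$. (For $n>3$, this modification is made after padding with zeros.)

On $B_D$ we have $T^{(D)}=(1-\rho)T$. So, for each seed and all large $D$, the method also outputs $\hat x$ on $T^{(D)}$, and
$$G_{T^{(D)}}(\hat x)\ge(1-\rho)G_{T,D}(\hat x)\longrightarrow(1-\rho)G_T(\hat x).$$
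Apply Fatou's lemma as $D\to\infty$, and then let $\rho\to0$. □

**Remark 4.1** The Fitzpatrick function is the smallest closed convex representative of $T$ [2]. The lower bound therefore holds for the gap function $h(\cdot,0)$ of any such representative $h$. ◇

### 4.2 The Restricted Gap

For deterministic methods we can keep track of all the parameters. The rule of revealing the largest unused coordinate is taken from Nemirovsky and Yudin [13].

**Proposition 4.1** *Fix $m$, $s_0$ and the weights. Any $Km$ adaptively chosen evaluations can be answered so that the answers agree with a map $A$ of Section 3.3 and every query point is excluded at some level. The answering rule does not depend on $K$.*

**Proof:** List level $0$ in any order. The $k$th group of $m$ queries will determine level $k$, one pair at a time. Let $w=(s,u)$ be a query in this group. Among the indices not yet used at level $k$, choose $i$ maximizing $|u_i-\bar sc_i^{k-1}|$. Choose $\sigma_i^k$ with $\bar s\sigma_i^k(u_i-\bar sc_i^{k-1})\le0$, and append the corresponding pair to the list. Then
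$$f_{k,i}(w)=|u_i-\bar sc_i^{k-1}|+|\bar s|\delta_k-\bar s\delta_k/3 .$$
So $w$ is excluded at level $k$. Also $f_{k,i}(w)\ge f_{k,j}(w)$ for every unused $j$, whichever sign it later receives. Together with Proposition 3.3 ii), this shows that no function appended later exceeds the current running maximum at $w$. Hence $Aw$ is already determined, and we return it. □

**Theorem 4.2** *There is an absolute constant $c>0$ such that, for $n\ge3$, $2R\le D<\infty$ and $0<\varepsilon\le LR^2/5$,*
$$\mathcal N_n(\varepsilon,D)\ge c\,n\log\Big(1+\frac{LRD}{n\varepsilon}\Big).$$

**Proof:** Put $H:=2^{-15}D/\varepsilon$. We claim that
$$1\le m\le n-2\ \text{ and }\ 256^Km\le H\quad\Longrightarrow\quad\mathcal N_n(\varepsilon,D)>Km. \tag{7}$$
We work in $\mathbb R^{m+2}$ and take
$$\omega_k=4^{-k-1},\quad s_0=\tfrac14,\quad S=\tfrac D2,\quad r^2=\tfrac9{10},\quad t=\min\{r/2,\,3\varepsilon\}.$$
Answer $Km$ evaluations according to $\varphi\oplus A$, using Proposition 4.1. We have
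$$\frac{\theta^2s_0S}4=\frac{D}{4608\cdot256^Km}\ge6\varepsilon\ge2rt .$$
Apply Proposition 3.1 with $z'=g(s_0)$ and $y'=g(S)$. By Proposition 3.3 iii), every query point lies in $\mathbb R\times V$, so both $T_+$ and $T_-$ agree with all the answers. Moreover $r^2+\|z'\|^2\le1$ and $r^2+\|y'\|^2\le D^2$. For one of the two operators, the restricted gap of the output is at least
$$t(r-t)\ge\min\{r^2/4,\ 3r\varepsilon/2\}>\varepsilon .$$
This proves (7).

If $H\ge256(n-2)$, use (7) with $m=n-2$ and $K=\lfloor\log_{256}(H/m)\rfloor$. If $256\le H<256(n-2)$, use it with $K=1$ and $m=\lfloor H/256\rfloor$. If $H<256$, use (2). The first case gives the asserted bound directly. The other two give a constant multiple of $D/\varepsilon$, and $D/\varepsilon\ge n\log(1+D/(n\varepsilon))$. □

The same adversary rules out methods whose number of evaluations depends on the operator.

**Corollary 4.1 (No stopping rule)** *Let $n\ge3$ and $\varepsilon<LR^2/4$. No deterministic method using evaluations stops on every $T\in\mathcal C_n(L,R)$ with an output satisfying $G_T(\hat x)\le\varepsilon$.*

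**Proof:** Take $m=1$ and $\omega_k=4^{-k-1}$. Choose $s_0$ so that $r^2:=1-10s_0^2/9>\max\{4\varepsilon,0\}$, and answer according to $\varphi\oplus A$ as in Proposition 4.1.

If the method stops after $K$ evaluations, use Proposition 3.1 with $t=r/2$, $z'=g(s_0)$ and $y'=g(S)$ for large $S$. It gives an operator consistent with the answers for which $G_T(\hat x)\ge r^2/4>\varepsilon$.

If the method never stops, the maps $A_K$ converge locally uniformly, by Proposition 3.3 iv). Their limit $A_\infty$ is firmly nonexpansive and vanishes at $(s_0,s_0\lim_Kc^K)$. Then $\varphi\oplus A_\infty\in\mathcal C_3(1,1)$ agrees with all the answers, and the method does not stop on it. □

## 5 Matching Upper Bounds

We use the centre of gravity method. Start from $Q_0:=B_3$. At step $i$, let $x_i$ be the centroid of $Q_{i-1}$, choose a unit vector $a_i$, and put
$$Q_i:=\{y\in Q_{i-1}:\langle a_i,x_i-y\rangle\ge0\}.$$
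The usual analysis inscribes a small ball in $Q_N$, which loses too much when the dimension is large. We estimate the volume through Gaussian measure instead, an idea which goes back to Gluskin [14].

**Lemma 5.1** *Let $\beta>0$ satisfy $n\beta^2\le2$, and suppose that $(3/2)^N>2\,(100/(n\beta^2))^{n/2}$. Then no $y\in B_2$ satisfies $\langle a_i,x_i-y\rangle\ge\beta$ for all $i\le N$.*

**Proof:** For such a $y$, the set $Q_N$ would contain $y+E$, where
$$E:=\{h\in B_1:|\langle a_i,h\rangle|\le\beta\ \ \forall i\le N\}.$$
Consider the centred Gaussian measure with covariance $(\beta^2/4)I$. It gives $B_1$ mass at least $1/2$, by Markov's inequality, and each slab mass at least $0.95$. By Theorem A.3, $E$ has mass at least $\frac12(0.95)^N$. The density is at most $(\pi\beta^2/2)^{-n/2}$, and $\operatorname{vol}B_1\le(2\pi e/n)^{n/2}$. With Theorem A.2 we get
$$\tfrac12(0.95)^N(\pi\beta^2/2)^{n/2}\le\operatorname{vol}Q_N\le(1-1/e)^N(18\pi e/n)^{n/2}.$$
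Since $0.95/(1-1/e)>3/2$ and $36e<100$, this contradicts the hypothesis. □

### 5.1 Arbitrary Dimension

**Proposition 5.1** *For $n\ge1$ and $0<\rho\le1/2$, a deterministic method finds, for every $T\in\mathcal C_n(1,1)$, a point $x\in B_2$ with $\|Tx\|\le6\rho$, using $O(n\log(1+1/(n\rho)))$ evaluations.*

**Proof:** If $n\rho\ge1/2$, run $\lfloor1/\rho\rfloor$ steps of Halpern's iteration from the origin and apply Theorem A.4.

Assume $n\rho<1/2$. The map $T_\rho:=(1-\rho)T+\rho I$ is firmly nonexpansive and $\rho$-strongly monotone. Let $z_\rho$ be its zero, and let $z\in B_1$ be a zero of $T$. From $\langle Tz_\rho,z_\rho-z\rangle\ge0$ we get $\|z_\rho\|\le1$. The number $\langle T_\rho x,x-z_\rho\rangle$ is at least $\|T_\rho x\|^2$ and at least $\rho\|x-z_\rho\|^2$. Taking the geometric mean,
$$\langle T_\rho x,x-z_\rho\rangle\ge\sqrt\rho\,\|T_\rho x\|\,\|x-z_\rho\|. \tag{8}$$

Run the centre of gravity method with $a_i:=T_\rho x_i/\|T_\rho x_i\|$ until Lemma 5.1 applies with $\beta:=n\rho^{3/2}/2$. As $n\beta^2=(n\rho)^3/4$, this takes $O(n\log(1/(n\rho)))$ steps. Then choose any $y\in B_1$ such that
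$$\langle a_i,x_i-y\rangle\ge\sqrt\rho\,\|x_i-y\|\qquad\forall i .$$
By (8), $z_\rho$ is one such point. (If some $T_\rho x_i$ vanishes, stop and take $y=x_i=z_\rho$.) Averaging the inequalities for $y$ and $z_\rho$ gives
$$\langle a_i,x_i-\tfrac12(y+z_\rho)\rangle\ge\tfrac12\sqrt\rho\,\|y-z_\rho\|\qquad\forall i.$$
Lemma 5.1 now yields $\|y-z_\rho\|\le n\rho$.

Finally, run $n$ Halpern steps for $T_\rho$ from $y$. The resulting point has $\|T_\rho x\|\le\rho$ and $\|x\|\le1+n\rho\le2$. Hence $(1-\rho)\|Tx\|\le3\rho$. □

**Theorem 5.1 (Complexity of the restricted gap)** *For $n\ge3$, $2R\le D<\infty$ and $0<\varepsilon\le LR^2/5$ we have, with absolute constants,*
$$\mathcal N_n(\varepsilon,D)=\Theta\Big(n\log\Big(1+\frac{LRD}{n\varepsilon}\Big)\Big).$$

**Proof:** The lower bound is Theorem 4.2. For the upper bound, apply Proposition 5.1 with $\rho=\varepsilon/(12D)$. By monotonicity, $G_{T,D}(x)\le\|Tx\|(2+D)\le\varepsilon$. □

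We turn to the approximate solutions of Monteiro and Svaiter [4]. The *enlargement* of $T$ [15] is
$$T^\varepsilon(x):=\{v:\ \langle Ty-v,y-x\rangle\ge-\varepsilon\ \ \forall y\}.$$
Thus $G_T(x)\le\varepsilon$ means $0\in T^\varepsilon(x)$, whereas [4] asks only for a small element of $T^\varepsilon(x)$.

**Corollary 5.1** *Let $n\ge3$, $0\le\varepsilon\le LR^2/10$ and $0<\eta\le LR/40$. Consider the task of finding $x\in B_{2R}$ such that $T^\varepsilon(x)$ meets $B_\eta$. Its deterministic evaluation complexity on $\mathcal C_n(L,R)$ is $\Theta(n\log(1+LR/(n\eta)))$, with absolute constants.*

**Proof:** Since $Tx\in T^\varepsilon(x)$, Proposition 5.1 gives the upper bound. Conversely, put $D:=1/(20\eta)\ge2$. A solution of the task has $G_{T,D}(x)\le\varepsilon+\eta(2+D)\le1/5$, so Theorem 4.2 applies. □

**Remark 5.1** In this range, the enlargement does not change the order of the complexity. The case $\varepsilon=0$ asks for an approximate solution of the inclusion, which is therefore obtainable at finite cost. By Theorem 4.1, the passage in [1, Theorem 4.3] from the gap problem to the inclusion cannot be reversed by any fixed number of queries when $n\ge3$. ◇

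### 5.2 The Line and the Plane

The construction of Section 4 needs two dimensions for the cone and one for the hidden coordinate. We now show that three dimensions are indeed necessary.

**Theorem 5.2 (Dimensions one and two)** *For $n\in\{1,2\}$, $2R\le D\le\infty$ and $0<\varepsilon\le LR^2/5$ we have, with absolute constants,*
$$\mathcal N_n(\varepsilon,D)=\Theta\big(\log(LR^2/\varepsilon)\big).$$

**Proof:** For the upper bound it suffices to treat $n=2$ and $D=\infty$. Let $z\in B_1$ be a zero of $T$ and put $\beta:=(\varepsilon/200)^4$.

*Step 1: a certificate with three points.* Run the centre of gravity method with $v_i:=Tx_i$ and $a_i:=v_i/\|v_i\|$. If some $v_i$ vanishes, output $x_i$. Otherwise Lemma 5.1 applies after $O(\log(1/\varepsilon))$ steps.

By Helly's theorem, three of the inequalities in that lemma already have no common solution in $B_2$. Relabel them $1,2,3$. The minimax theorem provides weights $\mu_1\ge\mu_2\ge\mu_3\ge0$ with sum one, determined by the answers, such that
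$$\sum_i\mu_i\langle a_i,x_i-y\rangle\le\beta\qquad\forall y\in B_2 .$$
This is an accuracy certificate in the sense of [6]. Each $\langle a_i,x_i-z\rangle$ is nonnegative, and $z+B_1\subset B_2$. Therefore
$$\sum_i\mu_i\langle a_i,x_i-z\rangle\le\beta,\qquad\Big\|\sum_i\mu_ia_i\Big\|\le\beta .$$
The second inequality gives $\mu_1\le\mu_2+\mu_3+\beta$, and so $\mu_2\ge1/5$.

If $\mu_3\ge\sqrt\beta$, keep all three indices and put $\nu_i:=\mu_i/\sqrt\beta$. Otherwise keep only $i=1,2$ and put $\nu_i:=5\mu_i$. From now on $i$ ranges over the indices kept. With $\kappa:=10\sqrt\beta$, in both cases
$$\nu_i\ge1,\qquad\sum_i\nu_i\langle a_i,x_i-z\rangle\le\kappa,\qquad\Big\|\sum_i\nu_ia_i\Big\|\le\kappa. \tag{9}$$
The method outputs the convex combination
$$\hat x:=\eta\sum_i\frac{\nu_i}{\|v_i\|}x_i,\qquad\text{where }\ \frac1\eta:=\sum_i\frac{\nu_i}{\|v_i\|}.$$

*Step 2: a large gap needs a distant test point.* For the analysis, translate so that $z=0$. Then $\|x_i\|,\|\hat x\|\le4$ and $\eta\le\|v_i\|\le4$.

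Let $y^*=Ty$ and suppose that $\gamma:=\langle y^*,\hat x-y\rangle>0$. From $\|y^*\|^2\le\langle y^*,y\rangle=\langle y^*,\hat x\rangle-\gamma$ we get
$$\|y^*\|\le4,\qquad0\le\langle y^*,y\rangle\le16,\qquad\gamma\le4,\qquad\gamma\le\langle y^*,\hat x\rangle. \tag{10}$$
Monotonicity and (9) give
$$\gamma\le\eta\sum_i\nu_i\langle a_i,x_i-y\rangle\le\eta\kappa(1+\|y\|).$$
If $\|y\|\le1$, then $\gamma\le8\kappa\le\varepsilon$. So assume $\|y\|>1$, in which case
$$\frac1{\eta\|y\|}\le\frac{2\kappa}\gamma. \tag{11}$$

*Step 3: distant test points in the plane.* Put $h:=y/\|y\|$. By monotonicity and (10),
$$\langle v_i,y\rangle\le\langle v_i,x_i\rangle+\langle y^*,y\rangle-\langle y^*,x_i\rangle\le48 .$$
With (11), this gives $\sum_i\nu_i\max\{\langle a_i,h\rangle,0\}\le48/(\eta\|y\|)\le96\kappa/\gamma$. Using (9), (10) and (11), we deduce
$$|\langle a_i,h\rangle|\le\frac{192\kappa}\gamma+\kappa\le\frac{196\kappa}\gamma,\qquad|\langle y^*,h\rangle|\le\frac{16}{\|y\|}\le\frac{128\kappa}\gamma .$$
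In the plane, two vectors nearly orthogonal to $h$ are nearly parallel. Precisely,
$$|\det(a_i,y^*)|\le|\langle a_i,h\rangle|\,\|y^*\|+|\langle y^*,h\rangle|\le912\kappa/\gamma .$$
By (9), $0\le\langle a_i,x_i\rangle\le\kappa$. Expanding in an orthonormal basis containing $a_i$, we obtain
$$\langle y^*,x_i\rangle\le4\kappa+4\cdot912\kappa/\gamma\le3664\kappa/\gamma .$$
The same bound holds for $\langle y^*,\hat x\rangle$. By (10), $\gamma^2\le3664\kappa\le\varepsilon^2$. Hence $G_T(\hat x)\le\varepsilon$.

*Step 4: the lower bound.* It suffices to treat $n=1$, where firmly nonexpansive means nondecreasing and $1$-Lipschitz. We use a standard bisection adversary. Maintain an interval $[a,b]$ of length $l$, initially $[-1,1]$, such that $T$ is already defined outside $(a,b)$ and $-T(a)=T(b)=l/5$. Initially $T$ is constant on both outer half-lines.

At each query, and once more at the output, replace the interval by its second or fourth fifth, choosing one which misses the given point. Extend $T$ linearly over the two discarded pieces. The slopes lie in $[0,1]$.

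At the end $l=2\cdot5^{-N-1}$ and $\hat x\notin[a,b]$. Complete $T$ linearly on $[a,b]$. Testing at $a+l/4$ or $b-l/4$ gives $G_{T,D}(\hat x)\ge l^2/40$. Together with (2), this proves the lower bound. □

## 6 Related Examples

**Example 6.1 (Exact answers are needed in the plane)** Let $O$ be the rotation of $\mathbb R^2$ through a small angle $\psi\ne0$, and put $T_\pm x:=\frac12(I-O)(x\mp e_1)$. These maps belong to $\mathcal C_2(1,1)$, are surjective, and satisfy $\langle T_\pm y,y\mp e_1\rangle=\|T_\pm y\|^2$. So equality holds in (1):
$$G_{T_\pm}(x)=\tfrac14\|x\mp e_1\|^2 .$$
Consider a deterministic method which makes $N$ evaluations, each accurate to a positive absolute tolerance of its own choosing. Answer $0$ every time. For small enough $\psi$ these answers are valid for both operators, and for one of them the output has gap at least $1/4$. Thus Theorem 5.2 fails for $n=2$ and $D=\infty$ under arbitrarily small absolute errors. ◇

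**Example 6.2 (Gradients)** Suppose that $T\in\mathcal C_n(1,1)$ is $3$-cyclically monotone, as is every gradient of a convex function, and let $z\in B_1$ be a zero. The cycle $z,y,x$ gives $\langle Ty,x-y\rangle\le\langle Tx,x-z\rangle$. Hence $G_T(x)\le3\|Tx\|$ on $B_2$, and Proposition 5.1 solves the unrestricted gap problem in every dimension. The obstruction in Theorem 4.1 therefore separates cocoercive operators from gradients of smooth convex functions. ◇

## Appendix

We state the known results used above.

**Theorem A.1 (Kirszbraun [16])** *A nonexpansive map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$. Applying this to $2T-I$, the same holds for firmly nonexpansive maps.*

**Theorem A.2 (Grünbaum [17])** *A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

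**Theorem A.3 (Khatri [18], Šidák [19])** *Let $\mu$ be a centred Gaussian measure on $\mathbb R^n$, let $C$ be closed, convex and symmetric about the origin, and let $W=\{h:|\langle a,h\rangle|\le\beta\}$. Then $\mu(C\cap W)\ge\mu(C)\mu(W)$.*

**Theorem A.4 (Halpern's iteration; Lieder [9])** *Let $T$ be firmly nonexpansive with $Tz=0$, and let*
$$x_{k+1}:=\frac1{k+2}x_0+\frac{k+1}{k+2}(x_k-2Tx_k).$$
*Then $\|x_k-z\|\le\|x_0-z\|$ and $\|Tx_k\|\le\|x_0-z\|/(k+1)$.*
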